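# Robust M-Estimators of Large Covariance Matrices with Data-Dependent Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $N$ and the sample size $n$ are comparable, Maronna's M-estimator of scatter is known to be close to a sample covariance matrix with explicit weights, provided the outliers are bounded and independent of the legitimate samples. We determine how much dependence this description tolerates. It holds in relative spectral norm whenever the mutual information between outliers and legitimate samples is $o(N)$. It holds on average over the spectrum whenever this information is $o(N^2)$, even after arbitrary outliers spanning $o(N)$ dimensions are added. Both orders are optimal. For Gaussian data, we determine the error caused by the dependence, up to constants, in every Ky Fan norm. No bound is placed on the outliers, and uniformly integrable fourth moments suffice for the convergence. For outliers of rank $o(N)$ chosen with full knowledge of the data, we give a corrected spectral norm equivalent, valid for all such outliers simultaneously.

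## I. Introduction

Covariance matrices are often estimated from a number of observations not much larger than their dimension, and some of these observations may be corrupted. Random matrix theory addresses the first difficulty. The M-estimators that grew out of the work of Huber [1], Maronna [2] and Tyler [3] address the second. Since these estimators solve implicit equations, the usual random matrix tools apply to them only once an explicit equivalent has been found.

For uncontaminated data, such equivalents were obtained in [4]–[6]. Outliers were brought into the analysis by Morales-Jimenez, Couillet and McKay [7], whose Theorem 1 is our starting point. It states that Maronna's estimator $\hat C_N$ is close in spectral norm to a matrix $\hat S_N$ that gives one deterministic weight to all legitimate samples and a separate deterministic weight to each outlier. Later work treated regularized estimators with random outliers [8] or with independent concentrated samples of different laws [9]. Non-asymptotic concentration of the weights for i.i.d. samples was proved in [10].

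In these works the outliers, where present, are deterministic or independent of the legitimate samples. This excludes echoes, corrupted duplicates, and points inserted by someone who has seen the data. The distinction between oblivious and adaptive contamination is well established in robust statistics [11], [12]. To our knowledge, its effect on the random matrix equivalents of M-estimators has not been determined.

We allow an arbitrary joint law for the outliers and the legitimate samples. As in adaptive data analysis [13], [14], dependence is measured by mutual information. Two thresholds appear: order $N$ for the spectral norm and order $N^2$ for the bulk of the spectrum. At zero information we recover the theorem of [7] in a stronger metric, with fewer moments, and without its boundedness conditions on the outliers, the covariance and the weight function.

The main tool is deterministic. The inverse of $\hat C_N$ is a Lipschitz function of the legitimate data in every Ky Fan norm, with a constant that does not depend on the outliers. The proof uses the monotonicity arguments of [5], [7], [15], together with the observation of Crandall and Tartar [16] that order preservation and a conservation law imply $L^1$ stability. Transportation inequalities [17], [18] then replace the data by a copy independent of the outliers.

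Section II sets up the model and Section III states the main result. Section IV treats few, fully informed outliers. Section V constructs random outliers that attain our bounds, and Section VI concludes. The theorems are proved in the appendices.

*Notations:* The Hermitian transpose is $(\cdot)^\dagger$ and the positive semidefinite order is $\preceq$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The Ky Fan norm $\|M\|_{(k)}$ is the sum of the $k$ largest singular values of $M$; see [19] for its standard properties. For $Z,Z'\succ0$, Thompson's metric is
$$d(Z,Z')=\min\{t\ge0:\ e^{-t}Z\preceq Z'\preceq e^tZ\}.$$
Mutual information $\mathcal I(\cdot\,;\cdot)$ is in nats, and $\ell_N=\sqrt{(\log N)/N}$. The letter $K$ denotes constants that may change from line to line and never depend on $n$, the population covariance or the outliers. All statements are for $n$ large enough.

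## II. System Model and Motivation

We observe $\nu=(1-\varepsilon_n)n$ legitimate samples $y_i=C_N^{1/2}x_i\in\mathbb C^N$ and $m=\varepsilon_nn$ outliers $a_j\in\mathbb C^N$, where $C_N\succ0$ is deterministic. Put $X=[x_1,\dots,x_\nu]$ and $A=[a_1,\dots,a_m]$. The matrix $A$ may be any randomized function of $X$.

**Assumption 1.** The entries of $X$ are independent with zero mean and unit variance. The variables $|X_{ij}|^4$ are uniformly integrable over $i,j,n$.

**Assumption 2.** As $n\to\infty$, $c_n=N/n\to c$ and $\varepsilon_n\to\varepsilon$, with $0<c<1-\varepsilon$.

We call $X$ *Gaussian* if its entries are all standard real, or all standard circular complex, Gaussian. We call it *light-tailed* if it is Gaussian, or has uniformly bounded entries, or has real uniformly sub-Gaussian entries.

Let $u:[0,\infty)\to(0,\infty)$ be continuous and non-increasing. We require $\phi(q)=qu(q)$ to be strictly increasing, with limit $\phi_\infty\in((1-\varepsilon)^{-1},\infty]$. Writing $q_z(Z)=\frac1Nz^\dagger Z^{-1}z$, Maronna's estimator $\hat C_N$ is the solution $Z\succ0$ of
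$$Z=\frac1n\sum_{i=1}^{\nu}u(q_{y_i}(Z))\,y_iy_i^\dagger+\frac1n\sum_{j=1}^{m}u(q_{a_j}(Z))\,a_ja_j^\dagger.\tag{1}$$

We call $u$ *regular* if, on every bounded interval, $u$ is Lipschitz and the difference quotients of $\phi$ are bounded away from zero. For $t>0$, the Student weight $(1+t)/(t+q)$ and the Huber weight $\min\{1,(1+t)/(t+q)\}$ are regular.

The analysis of [7] takes $A$ independent of $X$ and requires moments of order above eight, as well as $\phi_\infty<1/c$ and
$$\sup_n\|C_N\|<\infty,\qquad \sup_n\tfrac1n\|C_N^{-1/2}A\|^2<\infty.\tag{2}$$
We do not impose these conditions. Independence is replaced by the following notion.

**Definition 1.** The outliers have *budget* $(\mathcal I,r)$ if $\mathcal I(X;A^0)\le\mathcal I$ for some matrix $A^0$ obtained by setting to zero a set of columns of $A$ that span at most $r$ dimensions. This set may depend on the data.

For example, selecting $A$ from a fixed list of $M$ configurations after seeing $X$ has budget $(\log M,0)$. Adding any number of arbitrary outliers in a data-dependent subspace of dimension $r$ raises it to $(\log M,r)$. For Gaussian data, noisy copies $a_j=\rho y_j+\sqrt{1-\rho^2}\,y_j'$, with fresh samples $y_j'$ and $\rho\to0$, have budget $(o(N^2),0)$.

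## III. Main Result

The function $g(q)=q/(1-c_n\phi(q))$ is an increasing bijection from $\{q\ge0:c_n\phi(q)<1\}$ onto $[0,\infty)$. Thus $v=u\circ g^{-1}$ is defined whatever the value of $\phi_\infty$. Following [7], consider the system in $\gamma,\alpha_1,\dots,\alpha_m\ge0$
$$\gamma=\frac1N\operatorname{tr}C_NR^{-1},\qquad \alpha_j=\frac1Na_j^\dagger\Big(R-\frac{v(\alpha_j)}na_ja_j^\dagger\Big)^{-1}a_j,\tag{3}$$
where
$$R=\frac{(1-\varepsilon_n)v(\gamma)}{1+c_n\gamma v(\gamma)}\,C_N+\frac1n\sum_jv(\alpha_j)a_ja_j^\dagger.$$
Its solution defines
$$\hat S_N=\frac{v(\gamma)}n\sum_iy_iy_i^\dagger+\frac1n\sum_jv(\alpha_j)a_ja_j^\dagger.\tag{4}$$
We keep $c_n,\varepsilon_n$ where [7] writes their limits, as is necessary for rates. The weights in (4) depend on $A$ and $C_N$, and not otherwise on $X$.

Besides $d(\hat C_N,\hat S_N)$, we measure the error through the precision matrices and the true weights of the legitimate samples. Let
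$$\Delta_N=C_N^{1/2}(\hat C_N^{-1}-\hat S_N^{-1})C_N^{1/2},\qquad \hat W=\operatorname{diag}\big(u(q_{y_i}(\hat C_N))\big)_{i\le\nu},$$
and, for $1\le k\le N$,
$$e_k=\frac1k\Big(\|\Delta_N\|_{(k)}+\|\hat W-v(\gamma)I\|_{(k)}\Big).$$
Thus $e_k$ averages the $k$ largest errors of each kind, and is non-increasing in $k$.

**Theorem 1 (Asymptotic Behavior).** *Let Assumptions 1–2 hold. System (3) has a unique solution for every $A$. With probability tending to one, (1) has a unique solution for every $A$. Moreover:*

*(a) If $\mathcal I(X;A)=o(N)$, then $d(\hat C_N,\hat S_N)\to0$ in probability. The convergence is almost sure if $A$ is independent of $X$ and the entries of $X$ have uniformly bounded moments of some order $p>6$.*

*(b) If $u$ is regular and the outliers have budget $(o(N^2),o(N))$, then $e_N\to0$ in probability.*

**Remark 1 (Relation to earlier work).** We have $\|\hat C_N-\hat S_N\|\le(e^{d(\hat C_N,\hat S_N)}-1)\|\hat S_N\|$, and $\|\hat S_N\|$ stays bounded under (2). Up to the convention on $c_n,\varepsilon_n$, part (a) therefore contains [7, Thm. 1]. Without (2), it still gives $\max_i|\lambda_i(\hat C_N)/\lambda_i(\hat S_N)-1|\to0$ for the ordered eigenvalues, including those that the outliers drive to infinity.

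**Theorem 2 (Rates).** *Let Assumptions 1–2 hold and let $u$ be regular.*

*(a) If $X$ is light-tailed and $\mathcal I(X;A)=o(N)$, then*
$$d(\hat C_N,\hat S_N)=O_P\bigg(\sqrt{\frac{\log N+\mathcal I(X;A)}N}\bigg).$$

*(b) If $X$ is Gaussian and the outliers have budget $(\mathcal I,r)$, then for every sequence $k\le N$,*
$$e_k=O_P\bigg(\ell_N+\sqrt{\frac{\mathcal I}{kN}}+\frac rk\bigg).\tag{5}$$

Section V shows that the last two terms of (5) cannot be improved, and neither can the thresholds of Theorem 1.

When $A$ depends on $X$, the matrix $\hat S_N$ is not a classical random matrix model. The next result shows that the bulk spectrum can nonetheless be computed as if the two were independent.

**Corollary 1 (Spectral Distribution).** *Let Assumptions 1–2 and (2) hold, let $u$ be regular, and let $\mathcal I(X;A)=o(N^2)$. There is a copy $X'$ of $X$, independent of $A$, such that the matrix $\hat S_N'$ built from $(X',A)$ satisfies*
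$$\frac1N\sum_i|\lambda_i(\hat C_N)-\lambda_i(\hat S_N')|\to0\quad\text{in probability.}$$

## IV. Few Fully Informed Outliers Scenario

Suppose now that the outliers span $r=o(N)$ dimensions, as happens whenever $\varepsilon=0$, and make no assumption on their dependence on $X$. Such outliers can change the weights of particular legitimate samples. These samples can be identified in advance.

Let $z_i=(\sum_ly_ly_l^\dagger)^{-1/2}y_i$, and let $\Pi$ be the orthogonal projector onto the range of $(\sum_ly_ly_l^\dagger)^{-1/2}A$. For $\eta>0$, set
$$J=\{i\le\nu:\ \|\Pi z_i\|^2>\eta\}.$$
Since $\sum_iz_iz_i^\dagger=I$, we have $|J|\le r/\eta$, where $r=\operatorname{rank}A$. Put $q_*=\phi^{-1}(1/(1-\varepsilon_n))$ and $w_*=u(q_*)$. Define $\hat S_N^J$ as the solution of
$$Z=\frac{w_*}n\sum_{i\notin J}y_iy_i^\dagger+\frac1n\sum_{i\in J}u(q_{y_i}(Z))y_iy_i^\dagger+\frac1n\sum_ju(q_{a_j}(Z))a_ja_j^\dagger.\tag{6}$$
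Only $m+|J|$ weights in (6) are unknown. For finitely many outliers and fixed $\eta$, this number stays bounded.

**Theorem 3 (Uniform Equivalent).** *Let Assumptions 1–2 hold, with $X$ light-tailed and $u$ regular. With probability $1-O(n^{-2})$, simultaneously for all $A$ and all $\eta>0$, equation (6) has a unique solution and*
$$d(\hat C_N,\hat S_N^J)\le K\Big(\eta+\ell_N+\frac{|J|}n\log\frac{en}{|J|}\Big),$$
*the last term being zero if $J$ is empty. In particular, for $r\ge1$ and $\eta=\sqrt{(r/n)\log(en/r)}$, we have $|J|\le\sqrt{rn}$ and $d(\hat C_N,\hat S_N^J)\le K\eta$.*

The correction on $J$ is necessary. Take $C_N=I$, a strictly decreasing $u$, and the single outlier $a_1=y_1+y_2$. By (18) and (19) below, $\|z_i\|^2\to c$ and $z_i^\dagger z_j\to0$ uniformly over $i\ne j$. Hence $J=\{1,2\}$ for every fixed $\eta<c/2$ and large $n$. After whitening, $\hat S_N^J$ equals
$$w_*I+\delta_1z_1z_1^\dagger+\delta_2z_2z_2^\dagger+\omega(z_1+z_2)(z_1+z_2)^\dagger,$$
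with $\omega$ bounded away from zero and infinity.

Suppose that $(\delta_1,\delta_2)\to0$ along a subsequence. The last term then keeps $q_{y_1}(\hat S_N^J)$ a fixed amount below $q_*$. So the weight $w_*+\delta_1$ stays a fixed amount above $w_*$, a contradiction. Since the four matrices in the display are asymptotically linearly independent, no combination of $\sum_iy_iy_i^\dagger$ and $a_1a_1^\dagger$ approximates $\hat C_N$, even with data-dependent coefficients.

## V. Random Dependent Outliers Scenario

We now construct outliers that lean slightly towards the directions in which the sample happens to have small variance. Let $X$ be Gaussian and $S=\frac1nXX^\dagger$. Let $G$ be an independent $N\times k$ Gaussian matrix over the same field. For $0\le\delta\le1/2$, put
$$\Gamma=\frac{S^{-1}-(\frac1N\operatorname{tr}S^{-1})I}{\|S^{-1}\|},\qquad \Sigma=I+\delta\Gamma,$$
$$V_\delta=\sqrt N\,\Sigma^{1/2}G(G^\dagger\Sigma G)^{-1/2},\qquad A=C_N^{1/2}[V_\delta,\,0].\tag{7}$$
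Since $V_\delta^\dagger V_\delta=NI_k$, these outliers satisfy the second condition in (2).

**Theorem 4 (Lower Bound).** *Let Assumption 2 hold and let $X$ be Gaussian. Suppose that $u$ is continuously differentiable with $u'<0$ and $\phi'>0$, as is the Student weight. There is a constant $K$ such that, whenever $1\le k\le\min\{m,N/K\}$ and $K\ell_N\le\delta\le1/2$, the outliers (7) satisfy*
$$\mathcal I(X;A)\le kN\delta^2\qquad\text{and}\qquad \Pr\big[\|\Delta_N\|_{(k)}\ge k\delta/K\big]\to1.$$

Take $k=1$, $C_N=I$ and a small fixed $\delta$. One outlier carrying at most $\delta^2N$ nats then prevents both $d(\hat C_N,\hat S_N)$ and $\|\hat C_N-\hat S_N\|$ from vanishing. So $o(N)$ is optimal in Theorem 1(a).

Next let $\varepsilon>0$, and take any $k\le N$ and any budget with $\sqrt{\mathcal I/(kN)}+r/k\ge2K\ell_N$. Put $k'=\min\{k,m,\lfloor N/K\rfloor\}$, which is of order $k$.

- If the information term is the larger, use $k'$ columns in (7) and $\delta=\min\{1/2,\sqrt{\mathcal I/(kN)}\}$.
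- Otherwise, use $\min\{k',r\}$ columns and $\delta=1/2$.

In both cases the budget is respected and, with probability tending to one,
$$e_k\ge\frac1{K'}\min\bigg\{1,\ \sqrt{\frac{\mathcal I}{kN}}+\frac rk\bigg\}$$
for a constant $K'$. This matches (5). The case $k=N$ shows that both orders in Theorem 1(b) are optimal.

## VI. Discussion and Concluding Remarks

Independence of the outliers matters very differently for different uses of $\hat C_N$. Spectral norm approximations, on which the analysis of isolated eigenvalues rests, can be spoiled by a small amount of information per *sample*. Spoiling the empirical spectral distribution requires a non-vanishing amount per *entry* of the data matrix. Below that level, Theorem 1(b) shows that all but $o(n)$ legitimate samples still receive asymptotically the same weight.

Some questions remain open. We do not claim that the term $\ell_N$ in (5) is optimal for every $k$, and (5) is proved for Gaussian data only. Our outliers are added to the sample, and do not replace legitimate samples chosen after inspection. Finally, we have no spectral norm equivalent for fully informed outliers whose rank is proportional to $N$.

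## Appendix A. Proof of Theorems 1 and 2

Equations (1), (3) and (6) are equivariant under $z\mapsto C_N^{-1/2}z$, while $d$, $e_k$, $J$ and mutual information are invariant. We therefore take $C_N=I$ in all appendices and drop the subscript $N$. Write $S=\frac1nXX^\dagger$ and
$$\mathcal A(Z)=\frac1n\sum_ju(q_{a_j}(Z))a_ja_j^\dagger,\qquad \mathcal T(Z)=\frac1n\sum_iu(q_{x_i}(Z))x_ix_i^\dagger+\mathcal A(Z).$$

Fix $(1-\varepsilon)^{-1}<L'<L<\phi_\infty$, and put $q_L=\phi^{-1}(L)$ and $\theta=u(q_L)$. With the constant $\sigma=\sigma(c,\varepsilon)>0$ of Appendix B, define
$$\mathcal G=\{X:\ \sigma I\preceq S\preceq5I,\ \max_iq_{x_i}(S)\le L\}.$$
Subsections A–C are deterministic, and their constants depend only on $c,\varepsilon,u$.

### A. Existence, uniqueness and a priori bounds

Since $\phi$ is strictly increasing, $u(q/s)<su(q)$ for $s>1$. Hence
$$\mu(s):=\min_{0\le q\le2q_L}\,[su(q)-u(q/s)]>0.\tag{8}$$
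If $u$ is regular, let $\kappa>0$ bound the difference quotients of $\phi$ from below on $[0,2q_L]$. The identity $su(q)-u(q/s)=\frac sq(\phi(q)-\phi(q/s))$ then gives $\mu(s)\ge\kappa(s-1)$.

Call $Z\succ0$ a *subsolution* of a map $\mathcal F$ if $Z\preceq\mathcal F(Z)$, and a *supersolution* if $Z\succeq\mathcal F(Z)$. The next lemma is a matrix form of a standard argument [15].

**Lemma 1.** *Let $\mathcal F$ be a bounded, continuous, order-preserving map of the positive definite cone into itself, with $\mathcal F(sZ)\prec s\mathcal F(Z)$ for $s>1$. If $\mathcal F$ has a subsolution, then it has a unique fixed point. This point lies above every subsolution and below every supersolution.*

*Proof.* Let $Z_-$ be a subsolution, $Z_+$ a supersolution, and $s$ minimal with $Z_-\preceq sZ_+$. If $s>1$, then $Z_-\preceq\mathcal F(sZ_+)\prec sZ_+$, contradicting minimality. This proves comparison and uniqueness. The iterates of a subsolution increase and are bounded, so they converge to a fixed point. ∎

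Let $X\in\mathcal G$ and $E\succeq0$. Since $q_{x_i}(\theta S)\le L/\theta=q_L$, the matrix $\theta S$ is a subsolution of $\mathcal T+E$. So this map has a unique fixed point $Z_E\succeq\theta S$, which increases with $E$. In particular $\hat C=Z_0$ exists for every $A$, and its legitimate weights lie in $[\theta,u(0)]$.

For system (3), let $b(\gamma)=(1-\varepsilon_n)v(\gamma)/(1+c_n\gamma v(\gamma))$. With $q=g^{-1}(\gamma)$, direct substitution gives
$$q=\frac{\gamma}{1+c_n\gamma v(\gamma)},\qquad b(\gamma)=(1-\varepsilon_n)u(q)(1-c_n\phi(q)),\qquad \gamma b(\gamma)=(1-\varepsilon_n)\phi(q).$$
Thus $b$ decreases and $\gamma b(\gamma)$ strictly increases. Lemma 1 therefore applies to
$$\bar{\mathcal T}(R)=b\big(\tfrac1N\operatorname{tr}R^{-1}\big)I+\mathcal A(R),$$
with subsolution $I/g(q_*)$. By the Sherman–Morrison formula, its fixed points correspond bijectively to solutions of (3), through $\gamma=\frac1N\operatorname{tr}R^{-1}$ and $\alpha_j=g(q_{a_j}(R))$. Hence (3) has a unique solution.

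Put $\bar q=g^{-1}(\gamma)$, $w=u(\bar q)$, $\beta=b(\gamma)$ and $H=\mathcal A(R)$. Since $R\succeq I/g(q_*)$,
$$\hat S=H+wS,\quad R=H+\beta I,\quad \bar q\le q_*\le q_L,\quad \theta\le w\le u(0),\quad 1/K\le\beta\le K.\tag{9}$$

The matrix $H$ may be arbitrarily large. However, if $B$ and $B'$ have spectra in a fixed compact subset of $(0,\infty)$, then for every $H\succeq0$,
$$\|(H+B)^{-1}(H+B')\|=\|I+(H+B)^{-1}(B'-B)\|\le K.\tag{10}$$

### B. Stability, uniformly in the outliers

**Lemma 2.** *Let $X\in\mathcal G$, $Z\succeq\theta S$ and $1<s\le2$. If $\|Z-\mathcal T(Z)\|\le\sigma\mu(s)/2$, then $d(Z,\hat C)\le\log s$.*

*Proof.* As $q_{x_i}(Z)\le q_L$, definition (8) gives
$$\mathcal T(sZ)\preceq s\mathcal T(Z)-\mu(s)S,\qquad s\mathcal T(Z/s)\succeq\mathcal T(Z)+\mu(s)S,\tag{11}$$
the first inequality being valid for all $s>1$. Hence $sZ$ is a supersolution and $Z/s$ a subsolution. ∎

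Let $W(X,Z)=\operatorname{diag}(u(q_{x_i}(Z)))$. The $q_{x_i}(Z)$ are the diagonal entries of $X^\dagger Z^{-1}X/N$, and taking the diagonal does not increase Ky Fan norms. So for regular $u$, $X,X'\in\mathcal G$ and $Z,Z'\succeq\theta\sigma I$,
$$\|W(X,Z)-W(X',Z')\|_{(k)}\le K\Big(\frac{\|X-X'\|_{(k)}}{\sqrt n}+\|Z^{-1}-Z'^{-1}\|_{(k)}\Big).\tag{12}$$
For general $u$ and $k=1$, uniform continuity shows that the left side tends to zero with the right side.

We also need a trace inequality. For regular $u$, $X\in\mathcal G$ and $0\preceq E\preceq F$,
$$\kappa\sigma\operatorname{tr}(Z_E^{-1}-Z_F^{-1})\le\operatorname{tr}Z_F^{-1}(F-E).\tag{13}$$
To prove it, multiply the equation for $Z_E$ by $Z_E^{-1}$ and take traces. This gives
$$N=c_n\sum_z\phi(q_z(Z_E))+\operatorname{tr}Z_E^{-1}E,$$
where $z$ runs over all $n$ observations. Subtracting the same identity for $F$ yields
$$c_n\sum_z[\phi(q_z(Z_E))-\phi(q_z(Z_F))]=\operatorname{tr}Z_F^{-1}F-\operatorname{tr}Z_E^{-1}E\le\operatorname{tr}Z_F^{-1}(F-E).$$
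Every term on the left is non-negative, so the outliers may be dropped. The remaining terms sum to at least $\kappa\operatorname{tr}S(Z_E^{-1}-Z_F^{-1})$, which proves (13).

**Lemma 3.** *Let $X,X'\in\mathcal G$, and let primes denote quantities built from $(X',A)$.*

*(i) For every $t>0$ there is $\rho>0$, independent of $n$ and $A$, such that $\|X-X'\|\le\rho\sqrt n$ implies $d(\hat C,\hat C')+d(\hat S,\hat S')\le t$.*

*(ii) If $u$ is regular, then for every $k\le N$,*
$$\|\hat C^{-1}-\hat C'^{-1}\|_{(k)}+\|\hat S^{-1}-\hat S'^{-1}\|_{(k)}+\|\hat W-\hat W'\|_{(k)}\le K\frac{\|X-X'\|_{(k)}}{\sqrt n}.$$

*Proof.* The claims about $\hat S$ follow from $\hat S-\hat S'=w(S-S')$ and $\hat S,\hat S'\succeq\theta\sigma I$. For $\hat C$, the outliers cancel in the residual
$$E:=\hat C'-\mathcal T(\hat C')=\tfrac1nX'W(X',\hat C')X'^\dagger-\tfrac1nXW(X,\hat C')X^\dagger.$$

(i) Fix $s>1$. For small $\rho$ we have $\|E\|\le\sigma\mu(s)$. Then $\hat C'$ is a subsolution of $\mathcal T+\|E\|I$, and $s\hat C$ is a supersolution by (11). Thus $\hat C'\preceq s\hat C$, and we may exchange $X$ and $X'$.

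(ii) By (12), $\|E\|_{(k)}\le K\|X-X'\|_{(k)}/\sqrt n$. Let $\eta$ be the $k$-th largest singular value of $E$, and put $F=\eta I+(E-\eta I)_+$, where $(\cdot)_+$ is the positive part. Then
$$E\preceq F,\qquad k\eta+\operatorname{tr}(F-\eta I)\le\|E\|_{(k)}.$$
Comparison gives $\hat C'\preceq Z_F$, so
$$\hat C^{-1}-\hat C'^{-1}\preceq(\hat C^{-1}-Z_{\eta I}^{-1})+(Z_{\eta I}^{-1}-Z_F^{-1}).$$
Both brackets are positive semidefinite. By (11), $Z_{\eta I}\preceq(1+\eta/(\kappa\sigma))\hat C$, so the first has spectral norm at most $K\eta$. By (13), the second has trace at most $K\operatorname{tr}(F-\eta I)$. Weyl's monotonicity principle now gives
$$\|(\hat C^{-1}-\hat C'^{-1})_+\|_{(k)}\le K\|E\|_{(k)}.$$
Exchanging $X$ and $X'$ bounds the negative part, and (12) bounds $\hat W-\hat W'$. ∎

**Lemma 4.** *Let $u$ be regular and $X\in\mathcal G$. Let $A^0$ be obtained by setting to zero columns of $A$ that span at most $r$ dimensions, and let the subscript $0$ refer to $(X,A^0)$. Then*
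$$\|\hat C^{-1}-\hat C_0^{-1}\|_{(N)}+\|\hat S^{-1}-\hat S_0^{-1}\|_{(N)}+N|w-w_0|\le Kr.$$

*Proof.* Let $F$ be the contribution of the erased columns to $\hat C$. Since $0\preceq F\preceq\hat C$ and $\operatorname{rank}F\le r$, we have $\operatorname{tr}\hat C^{-1}F\le r$. For the data $(X,A^0)$, we have $Z_F=\hat C$. So (13) with $E=0$ bounds the first term.

Next, $R_0$ is a subsolution of $\bar{\mathcal T}$, so $R_0\preceq R$. Multiplying $R=\bar{\mathcal T}(R)$ by $R^{-1}$ and taking traces gives
$$N=N(1-\varepsilon_n)\phi(\bar q)+c_n\sum_j\phi(q_{a_j}(R)).$$
The erased columns contribute at most $r$, as above. Each other column contributes no more than it does in the same identity for $R_0$. Therefore
$$0\le N(1-\varepsilon_n)(\phi(\bar q_0)-\phi(\bar q))\le r,$$
and $0\le\bar q_0-\bar q\le Kr/N$.

The functions $u,\phi,g$ are uniformly Lipschitz on $[0,q_*]$, so $w,\beta,\gamma$ each change by at most $Kr/N$. In particular $\operatorname{tr}(R_0^{-1}-R^{-1})=N(\gamma_0-\gamma)\le Kr$, and hence $\|(H_0+\beta I)^{-1}-R^{-1}\|_{(N)}\le Kr$. Now write
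$$(H_0+wS)^{-1}-\hat S^{-1}=\big[(H_0+wS)^{-1}(H_0+\beta I)\big]\big[(H_0+\beta I)^{-1}-R^{-1}\big]\big[R\hat S^{-1}\big].$$
The outer factors are bounded by (10). Finally, replacing $w$ by $w_0$ in $(H_0+wS)^{-1}$ costs at most $KN|w-w_0|$ in trace norm. ∎

Together, Lemmas 3–4 and (12) give, for regular $u$ and $X,X'\in\mathcal G$,
$$e_k(X,A)\le e_1(X',A^0)+\frac Kk\Big(r+\frac{\|X-X'\|_{(k)}}{\sqrt n}\Big).\tag{14}$$

### C. Reduction to quadratic forms

Let $\zeta=\zeta(X,A)$ be the smallest non-negative number such that, for all $i,j$,
$$|q_{x_i}(\hat S)-\bar q|\le\zeta,\qquad |a_j^\dagger(\hat S^{-1}-R^{-1})a_j|\le\zeta\|R^{-1}a_j\|^2.$$
The normalization by $\|R^{-1}a_j\|^2$ allows the errors of all outliers, however large they are, to be absorbed by a small change in the legitimate weight.

**Lemma 5.** *Uniformly over $n$, $X\in\mathcal G$ and $A$, we have $d(\hat C,\hat S)\to0$ as $\zeta\to0$. If $u$ is regular and $\zeta\le1/K$, then $d(\hat C,\hat S)+e_1\le K\zeta$.*

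*Proof.* Put $B=wS\preceq\hat S$. For $0\le\eta\le1/2$,
$$(\hat S-\eta B)^{-1}\succeq\hat S^{-1}+\eta\hat S^{-1}B\hat S^{-1},\qquad (\hat S+\eta B)^{-1}\preceq\hat S^{-1}-\tfrac\eta2\hat S^{-1}B\hat S^{-1}.$$
By (10), $a^\dagger\hat S^{-1}B\hat S^{-1}a\ge\|R^{-1}a\|^2/K$ for every $a$. So with $\eta=2K\zeta$,
$$q_{a_j}(\hat S+\eta B)\le q_{a_j}(R)\le q_{a_j}(\hat S-\eta B)\quad\text{for all }j.$$

Let $\zeta'=\max_i|u(q_{x_i}(\hat S))-w|$, and suppose that $s\in(1,2]$ satisfies $\mu(s)\ge2(\zeta'+\eta w)$. Define
$$Z_+=s(\hat S-\eta B),\qquad Z_-=(\hat S+\eta B)/s.$$
The inequalities for $q_{a_j}$ give $\mathcal A(Z_+)\preceq sH$ and $\mathcal A(Z_-)\succeq H/s$. For the legitimate samples, $q_{x_i}(\hat S)\le q_L$ and (8) give
$$u(q_{x_i}(Z_+))\le u(q_{x_i}(\hat S)/s)\le s(w+\zeta')-\mu(s)\le s(1-\eta)w,$$
$$s\,u(q_{x_i}(Z_-))\ge s\,u(s\,q_{x_i}(\hat S))\ge w-\zeta'+\mu(s)\ge(1+\eta)w.$$
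Thus $Z_+$ is a supersolution of $\mathcal T$ and $Z_-$ is a subsolution. It follows that $\hat S/s\preceq\hat C\preceq s\hat S$.

Any fixed $s\in(1,2]$ is admissible once $\zeta$ is small. For regular $u$ we may take $s=1+K\zeta$, and the bound on $e_1$ follows from $\|\hat S^{-1}\|\le K$ and (12). ∎

### D. Convergence

*Light-tailed data.* Appendix B provides a set $\mathcal E\subset\mathcal G$ with $\Pr[X\notin\mathcal E]=O(n^{-2})$ such that, for every deterministic $A$ and $0<t\le1$,
$$\Pr[X\in\mathcal E,\ \zeta(X,A)>t]\le Kn\,e^{-nt^2/K}.\tag{15}$$

Let $P$ be the law of $(X,A)$ and $P'$ the product of its marginals. The data processing inequality gives the standard bound
$$P(\mathcal B)\log\frac1{P'(\mathcal B)}\le\mathcal I(X;A)+\log2$$
for every event $\mathcal B$. Since (15) holds under $P'$,
$$P[\zeta>t]\le O(n^{-2})+\frac{\mathcal I(X;A)+\log2}{nt^2/K-\log(Kn)}\tag{16}$$
whenever the denominator is positive. With Lemma 5, this proves Theorem 2(a), and the first claim of Theorem 1(a) for light-tailed data.

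*Truncation.* Under Assumption 1, obtain $\tilde X$ by centering and standardizing the entries $X_{ij}1_{\{|X_{ij}|\le M\}}$. For large fixed $M$, the matrix $\tilde X$ is light-tailed and $\mathcal I(\tilde X;A)\le\mathcal I(X;A)$.

The matrix $D=X-\tilde X$ has independent centered entries. For any such matrix with dimensions at most $n$, Latała's inequality [20], applied to real and imaginary parts, gives
$$\mathbb E\|D\|\le K\sqrt n\,\max_{i,j}(\mathbb E|D_{ij}|^4)^{1/4}.$$
By uniform integrability, the right side is at most $\rho_M\sqrt n$, where $\rho_M\to0$ as $M\to\infty$.

The set $\mathcal E$ does not depend on $M$, and every matrix within spectral distance $\rho_0\sqrt n$ of $\mathcal E$ lies in $\mathcal G$, for a fixed $\rho_0>0$ (Appendix B). Apply (16) and Lemma 5 to $\tilde X$, and then Markov's inequality and Lemma 3(i). Letting $n\to\infty$ and then $M\to\infty$ shows that $\Pr[X\in\mathcal G]\to1$ and proves the first claim of Theorem 1(a). For regular $u$, Lemma 3(ii) likewise gives $e_1\to0$ in probability.

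*Almost sure convergence.* If $A$ is independent of $X$, (15) gives summable error probabilities for $\tilde X$. It remains to control $D$. Choose $\vartheta\in(3/p,1/2)$ and let $D'_{ij}=D_{ij}1_{\{|D_{ij}|\le n^\vartheta\}}$. Then $\Pr[D\ne D']=O(n^{2-p\vartheta})$ is summable. Also $\|\mathbb ED'\|=O(n^{1-(p-1)\vartheta})=o(1)$, so $\mathbb E\|D'\|\le K\rho_M\sqrt n+o(1)$.

Talagrand's inequality [21, Thm. 2.1.13] states that a convex 1-Lipschitz function of independent variables bounded by $h$ deviates from its mean by more than $t$ with probability at most $Ke^{-t^2/(Kh^2)}$. Hence $\Pr[\|D'\|>\mathbb E\|D'\|+\rho\sqrt n]$ is summable for every $\rho>0$. The Borel–Cantelli lemma and Lemma 3(i) complete the proof of Theorem 1(a).

*Decoupling.* We use two transportation inequalities. Let $Q$ have relative entropy $h$ with respect to a measure $P_0$.

- If $P_0$ is standard Gaussian, some coupling of $Q$ and $P_0$ has mean squared Euclidean distance at most $2h$ [18].
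- If $P_0$ is a product of $l$ factors, some coupling has mean Hamming distance at most $\sqrt{lh/2}$ [17].

Apply these to the law of $X$ given $A^0$ and to the law of $X$. The mean relative entropy is $\mathcal I(X;A^0)\le\mathcal I$. On an extended probability space, we obtain a copy $X'$ of $X$ that is independent of $A^0$. Both $X$ and $X'$ lie in $\mathcal G$ with probability tending to one.

In the Gaussian case, $\mathbb E\|X-X'\|_F^2\le2\mathcal I$, so $\mathbb E\|X-X'\|_{(k)}\le\sqrt{2k\mathcal I}$. Moreover $e_1(X',A^0)=O_P(\ell_N)$ by (15) and Lemma 5. Inequality (14) now gives Theorem 2(b).

In the general case, the Hamming bound and the Cauchy–Schwarz inequality give
$$\mathbb E\|X-X'\|_F^2\le\Big(\sum_{i,j}\mathbb E|X_{ij}-X'_{ij}|^4\Big)^{1/2}\Big(\sum_{i,j}\Pr[X_{ij}\ne X'_{ij}]\Big)^{1/2}\le KN^2\Big(\frac{\mathcal I}{N^2}\Big)^{1/4}.$$
This is $o(N^2)$ when $\mathcal I=o(N^2)$. Since $e_1(X',A^0)\to0$ in probability, (14) with $k=N$ proves Theorem 1(b).

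For Corollary 1, take $A^0=A$. Lemma 3(ii) gives $\frac1N\|\hat C^{-1}-\hat S'^{-1}\|_{(N)}\to0$ in probability. Under (2), the matrices $\hat C$, $\hat S'$ and $C_N$ are bounded, so $\frac1N\|\hat C_N-\hat S_N'\|_{(N)}\to0$ in the original coordinates. Lidskii's inequality [19] gives the claim. ∎

## Appendix B. Random Matrix Results

Here $X$ is light-tailed. We use two published facts. First, for every deterministic matrix $M$,
$$\Pr\big[\,\big|\|Mx_i\|-\|M\|_F\big|>t\|M\|\,\big]\le2e^{-t^2/K}.\tag{17}$$
This is [22, Thm. 2.1] in the real sub-Gaussian case, which covers complex Gaussian vectors after separating real and imaginary parts. For bounded entries it follows from Talagrand's inequality.

Second, consider an $N\times\nu'$ matrix with independent standardized entries having uniformly bounded moments of every order, where $N/\nu'$ has a limit in $(0,1)$. By [23, Thm. 2.10], its extreme singular values are $\sqrt{\nu'}\pm\sqrt N+o(\sqrt N)$, outside an event whose probability decays faster than any power of $N$.

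Let $\nu'=\lceil(N+\nu)/2\rceil$ and $S_{(i)}=S-\frac1nx_ix_i^\dagger$. It follows that, for some $\sigma=\sigma(c,\varepsilon)>0$, the set
$$\mathcal E_0=\Big\{X:\ S\preceq4I,\quad \tfrac1n\textstyle\sum_{i\le\nu'}x_ix_i^\dagger\succeq2\sigma I,\quad S_{(i)}\succeq2\sigma I\ \text{ for all }i\Big\}$$
has probability $1-O(n^{-2})$.

The next lemma is a deterministic equivalent of a familiar type, with the uniformity in $H$ that we need. Its proof adds the samples one at a time while lowering a multiple of the identity, in the spirit of [24].

**Lemma 6.** *Let $H\succeq0$ and $a_1,\dots,a_m$ be deterministic. Let $w,\beta$ lie in a fixed compact subset of $(0,\infty)$. Put $R=H+\beta I$ and $\tau_0=\frac1n\operatorname{tr}R^{-1}$, and suppose that $\beta=(1-\varepsilon_n)w/(1+w\tau_0)$. For $0<t\le1$, the following hold on $\mathcal E_0$ for all $i,j$, outside an event of probability at most $Kne^{-nt^2/K}$:*
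$$\big|a_j^\dagger\big((H+wS)^{-1}-R^{-1}\big)a_j\big|\le t\|R^{-1}a_j\|^2,\qquad \Big|\frac1nx_i^\dagger(H+wS)^{-1}x_i-\frac{\tau_0}{1+w\tau_0}\Big|\le t.$$

*Proof.* Dividing $H$ and $\beta$ by $w$, we may take $w=1$, so that $\beta/\nu=1/(n(1+\tau_0))$. We may assume $t\ge n^{-1/2}$, and it suffices to prove the bounds with $Kt$ in place of $t$. Define
$$B_k=\frac1n\sum_{i\le k}x_ix_i^\dagger+\beta\Big(1-\frac k\nu\Big)I,\qquad \tilde B_k=B_{k-1}-\frac\beta\nu I.$$
Put $Q_k=(H+B_k)^{-1}$, $\tilde Q_k=(H+\tilde B_k)^{-1}$ and $\tau_k=\frac1n\operatorname{tr}Q_k$. Then $Q_0=R^{-1}$ and $Q_\nu=(H+S)^{-1}$.

On $\mathcal E_0$, all $\tilde B_k$ have spectrum in a fixed compact interval of $(0,\infty)$. The lower bound comes from the identity term if $k\le\nu'$, and from the samples otherwise. Let $\chi_k$ be the indicator that the spectrum of $\tilde B_k$ lies in this interval. It depends only on $x_1,\dots,x_{k-1}$.

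Let $T$ be either $I/n$ or $a_ja_j^\dagger/\|R^{-1}a_j\|^2$ with $a_j\ne0$. Put $f_k=\operatorname{tr}TQ_k$ and $M_k=\tilde Q_kT\tilde Q_k$. By (10), $\operatorname{tr}M_k\le K$ when $\chi_k=1$. In that case set
$$\xi_k=\frac{x_k^\dagger M_kx_k}{1+x_k^\dagger\tilde Q_kx_k/n},$$
and otherwise set $\xi_k=0$. The identity
$$\tilde Q_k-Q_{k-1}=\frac\beta\nu\tilde Q_k^2-\frac{\beta^2}{\nu^2}\tilde Q_kQ_{k-1}\tilde Q_k$$
and the Sherman–Morrison formula give, when $\chi_k=1$,
$$f_k-f_{k-1}=\frac1n\Big(\frac{\operatorname{tr}M_k}{1+\tau_0}-\xi_k\Big)+O(n^{-2}).$$

Let $\mathbb E_{k-1}$ denote expectation given $x_1,\dots,x_{k-1}$. When $\chi_k=1$, (17) shows that $x_k^\dagger M_kx_k$ is conditionally sub-exponential with bounded norm, and that $x_k^\dagger\tilde Q_kx_k/n$ has conditional variance $O(1/n)$. Also $\frac1n\operatorname{tr}\tilde Q_k=\tau_{k-1}+O(1/n)$. By the Cauchy–Schwarz inequality,
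$$\mathbb E_{k-1}\xi_k=\frac{\operatorname{tr}M_k}{1+\tau_{k-1}}+O(n^{-1/2})\quad\text{when }\chi_k=1.$$

The variable $\xi_k$ is either zero or between zero and $x_k^\dagger M_kx_k$. So the martingale differences $\xi_k-\mathbb E_{k-1}\xi_k$ have conditional moment generating function at most $e^{K\lambda^2}$ for $|\lambda|\le1/K$. By the exponential maximal inequality, all their partial sums are at most $nt$ in modulus, outside probability $2e^{-nt^2/K}$. After a union bound over $T$, we obtain on $\mathcal E_0$
$$|f_k-f_0|\le Kt+\frac Kn\sum_{i<k}|\tau_i-\tau_0|\quad\text{for all }k.$$
For $T=I/n$ we have $f_k=\tau_k$, so Gronwall's lemma gives $\max_k|\tau_k-\tau_0|\le Kt$. The other choices of $T$ then give the first claim.

For the second claim, let $Q_{(i)}=(H+S_{(i)})^{-1}$, which is independent of $x_i$. On $\{S_{(i)}\succeq2\sigma I\}$, (17) gives $|x_i^\dagger Q_{(i)}x_i-\operatorname{tr}Q_{(i)}|\le nt$ outside probability $2e^{-nt^2/K}$. The matrix $Q_{(i)}-Q_\nu$ has rank at most one and bounded norm, so $\frac1nx_i^\dagger Q_{(i)}x_i=\tau_0+O(t)$. The Sherman–Morrison formula and a union bound finish the proof. ∎

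Lemma 6 with $H=0$, $w=1$ and $\beta=1-\varepsilon_n-c_n$ gives, with probability $1-O(n^{-2})$,
$$\max_i\big|q_{x_i}(S)-(1-\varepsilon_n)^{-1}\big|\le K\ell_N.\tag{18}$$
Hence $\mathcal E=\mathcal E_0\cap\{\max_iq_{x_i}(S)\le L'\}$ has probability $1-O(n^{-2})$. Near $\mathcal E$, both $S$ and $X^\dagger S^{-1}X/N$ are Lipschitz functions of $X/\sqrt n$ in spectral norm. So $\mathcal G$ contains a $\rho_0\sqrt n$-neighborhood of $\mathcal E$.

Finally, for the quantities in (9), $\tau_0=c_n\gamma$ and $\tau_0/(1+w\tau_0)=c_n\bar q$. Lemma 6 then gives (15).

## Appendix C. Proof of Theorem 3

We first show that, with probability $1-O(n^{-2})$, for all non-empty sets $J$ and all $i\notin J$,
$$h_{i,J}:=\sum_{j\in J}|z_j^\dagger z_i|^2\le K\frac{|J|}n\log\frac{en}{|J|}.\tag{19}$$
Let $X_J$ collect the columns indexed by $J$. By the Sherman–Morrison formula, $h_{i,J}\le\|Mx_i\|^2$, where $M=\frac1nX_J^\dagger S_{(i)}^{-1}$ is independent of $x_i$. This matrix has rank at most $l=|J|$ and satisfies $M^\dagger M\preceq\frac1nS_{(i)}^{-1}$. On $\{S_{(i)}\succeq2\sigma I\}$, apply (17) with $t^2$ a large multiple of $l\log(en/l)$. There are at most $(en/l)^l$ sets of size $l$, and $l\log(en/l)\ge\log n$, so a union bound proves (19).

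From now on, fix $X\in\mathcal G$ satisfying (18) and (19), and let $A$ and $\eta$ be arbitrary. Lemma 1 applies to (6) with subsolution $\theta S$. So $Z=\hat S^J$ exists and is unique, and its legitimate weights $w_i$ lie in $[\theta,u(0)]$. Write $S^{-1/2}ZS^{-1/2}=B+H'$, where
$$B=w_*I+D\succeq\theta I,\qquad D=\sum_{j\in J}(w_j-w_*)z_jz_j^\dagger,\qquad H'=\Pi H'\Pi\succeq0.$$

Fix $i\notin J$. Then $c_nq_{x_i}(Z)=z_i^\dagger(B+H')^{-1}z_i$, and $|z_i^\dagger Dz_i|+\|Dz_i\|^2\le Kh_{i,J}$. The identity $B^{-1}=I/w_*-D/w_*^2+DB^{-1}D/w_*^2$ gives
$$c_nq_{x_i}(Z)\le z_i^\dagger B^{-1}z_i\le\|z_i\|^2/w_*+Kh_{i,J}.$$

For a lower bound, use $z^\dagger M^{-1}z\ge2\Re(f^\dagger z)-f^\dagger Mf$ with $f=(I-\Pi)z_i/w_*$. Since $H'f=0$ and $\|\Pi z_i\|^2\le\eta$,
$$c_nq_{x_i}(Z)\ge\frac{\|z_i\|^2-\|\Pi z_i\|^2}{w_*}-f^\dagger Df\ge\frac{\|z_i\|^2}{w_*}-K(\eta+h_{i,J}).$$

By (18), $\|z_i\|^2=c_nw_*q_*+O(\ell_N)$. Hence $|u(q_{x_i}(Z))-w_*|\le K(\eta+\ell_N+h_{i,J})$. Only the indices $i\notin J$ contribute to $\mathcal T(Z)-Z$, so
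$$\|\mathcal T(Z)-Z\|\le K\big(\eta+\ell_N+\max_{i\notin J}h_{i,J}\big).$$
Lemma 2 and (19) prove the claimed bound whenever its right side is below a suitable constant.

Otherwise it suffices to bound $d(Z,\hat C)$ by a constant. Both matrices are fixed points of maps $B'+\mathcal A(\cdot)$ with constant terms satisfying $\theta S\preceq B'\preceq u(0)S$. Multiplying either matrix by $u(0)/\theta$ gives a supersolution of the other's map. Thus $d(Z,\hat C)\le\log(u(0)/\theta)$.

The last statement of the theorem follows from $|J|\le r/\eta$, since $x\log(e/x)$ increases on $(0,1]$ and the chosen $\eta$ is at least $\ell_N/K$. ∎

## Appendix D. Proof of Theorem 4

*Information.* The matrix $A$ is a function of $\Sigma^{1/2}G$. Mutual information is at most the mean relative entropy of the conditional law with respect to any fixed law, and we use the law of $G$. Since $\|\Gamma\|\le1$ and $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
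$$\mathcal I(X;A)\le k\,\mathbb E\operatorname{tr}\big(\delta\Gamma-\log(I+\delta\Gamma)\big)\le kN\delta^2.$$
All estimates below hold with probability tending to one.

*The outliers' quadratic forms are biased.* System (3) depends on $A$ only through $A^\dagger A$. By uniqueness and symmetry, $w$ and $q^\circ=q_{a_j}(R)$, $j\le k$, are deterministic and do not depend on $j$ or $\delta$. With $\omega=u(q^\circ)$, we have $\hat S=wS+\frac\omega nV_\delta V_\delta^\dagger$. Woodbury's identity gives
$$\sum_{j\le k}q_{a_j}(\hat S)=\sum_{l\le k}\frac{\lambda_l(\delta)}{w+c_n\omega\lambda_l(\delta)},\tag{20}$$
where the $\lambda_l(\delta)\in[1/5,1/\sigma]$ are the ordered eigenvalues of $\frac1NV_\delta^\dagger S^{-1}V_\delta$.

Since $\Sigma$ commutes with $S$, these are the min–max values of $z^\dagger\Sigma S^{-1}z/z^\dagger\Sigma z$ on the range of $G$. For a unit vector $z$, this quotient exceeds its value at $\delta=0$ by
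$$\delta\,\frac{z^\dagger\Gamma S^{-1}z-(z^\dagger\Gamma z)(z^\dagger S^{-1}z)}{1+\delta z^\dagger\Gamma z}.\tag{21}$$

We have $\operatorname{tr}\Gamma=0$. Also, $\frac1N\operatorname{tr}\Gamma S^{-1}$ is the variance of the eigenvalues of $S^{-1}$ divided by $\|S^{-1}\|$. It is bounded below because the Marchenko–Pastur law is not a point mass.

For a bounded Hermitian $M$ independent of $G$ and a small fixed $\rho$, Bernstein's inequality and a $1/4$-net give
$$\Pr\Big[\big\|\tfrac1NG^\dagger MG-(\tfrac1N\operatorname{tr}M)I_k\big\|>\rho\Big]\le2\cdot9^{2k}e^{-\rho^2N/K}.$$
Apply this to $M=I,\ \Gamma,\ \Gamma S^{-1}$. If $k/N$ is below a small constant, (21) is at least $\delta/K$ on the whole range of $G$. Hence $\lambda_l(\delta)\ge\lambda_l(0)+\delta/K$ for every $l$.

At $\delta=0$ the outliers are independent of $X$, so (15) shows that (20) equals $kq^\circ+O(k\ell_N)$. When $\delta/\ell_N$ exceeds a large constant, (20) is therefore at least $kq^\circ+k\delta/K$. All these quadratic forms are bounded and $u'<0$. So the numbers $\varrho_j=u(q_{a_j}(\hat S))-\omega$ satisfy
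$$\sum_{j\le k}|\varrho_j|\ge k\delta/K.\tag{22}$$

*The bias forces an error.* Let $U$ be an independent Haar orthogonal or unitary matrix of size $\nu$, according to the field. Replacing $X$ by $XU$ preserves $S$, $A$, $\hat S$ and the law of $(X,A)$. The matrix $X^\dagger\hat S^{-1}X/N$ is bounded, so concentration on the sphere shows that all $q_{x_i}(\hat S)$ lie within $K\ell_N$ of their average. Thus, for some scalar $\bar\varrho$,
$$E:=\mathcal T(\hat S)-\hat S=\bar\varrho S+\frac1n\sum_{j\le k}\varrho_ja_ja_j^\dagger+E',\qquad \|E'\|\le K\ell_N.$$

Compressing to a $k$-dimensional subspace orthogonal to the outliers gives $k\sigma|\bar\varrho|\le\|E\|_{(k)}+Kk\ell_N$. The outliers are orthogonal, so the middle term has Ky Fan norm $c_n\sum_j|\varrho_j|$. Consequently
$$\sum_j|\varrho_j|\le K(\|E\|_{(k)}+k\ell_N).$$

Finally, $\frac1n\|[X,A]\|^2$, $\|\hat C\|$ and $\|\hat S\|$ are bounded here. The argument for (12) then applies to all $n$ observations, and
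$$\|E\|_{(k)}\le\|\mathcal T(\hat S)-\mathcal T(\hat C)\|_{(k)}+\|\hat C-\hat S\|_{(k)}\le K\|\Delta\|_{(k)}.$$
Combining these two bounds with (22) gives $\|\Delta\|_{(k)}\ge k\delta/K$ once $\delta/\ell_N$ is large enough. ∎
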